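# Sharp worst-case loss of convergence order for iterated Tikhonov regularization with a general penalty term

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the penalty operator $L$ is the identity, iterating Tikhonov regularization never lowers its order of convergence. We show that it can do so for a general $L$, and we determine by how much. We consider compact injective operators in Hilbert space and nonincreasing parameters $\alpha_k$. Suppose that one Tikhonov step with exact data has error $O(\alpha^\mu)$, $0<\mu\le1$. The worst-case order of the stationary iteration is then $\max\{\mu/2,\mu-1/4\}$ for solutions with finite penalty, and $\mu-1/4$ in general. For non-stationary iterations we find the worst-case order in closed form, provided that a certain limit formed from the parameters exists. The loss disappears for geometric parameters, and the transition occurs at $\alpha_k=\exp(-c\sqrt k)$. Upper and lower bounds agree up to an arbitrarily small change of the exponent. In our examples $L$ may be a derivative operator, and Tikhonov regularization converges for every solution. With noise, stationary iteration can turn the rate $\delta^{1/2}$ into nearly $\delta^{1/3}$, whatever the stopping rule. We also characterize the parameter sequences that always inherit convergence for every solution from the one-step method.

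KEY WORDS: Ill-posed problem; Iterated Tikhonov regularization; General penalty term; Convergence rate; Lower bound

## 1. INTRODUCTION

We consider ill-posed equations

$$Ax=b,\tag{1}$$

where $A:X\to Y$ is a compact injective operator between real Hilbert spaces and $b=Ax^\dagger$. The available data $b^\delta$ satisfy $\|b^\delta-b\|\le\delta$. Let $L$ be a closed, densely defined operator from $X$ to a Hilbert space. We assume the usual complementation condition

$$\|x\|^2\le C\left(\|Ax\|^2+\|Lx\|^2\right),\qquad x\in\mathcal D(L).\tag{2}$$

Tikhonov regularization in general form computes

$$x^\delta(\alpha)=\arg\min_x\left\{\|Ax-b^\delta\|^2+\alpha\|Lx\|^2\right\}.\tag{3}$$

The iterated method starts from $x_0^\delta=0$ and computes

$$x^\delta_{k+1}=\arg\min_x\left\{\|Ax-b^\delta\|^2+\alpha_k\|L(x-x_k^\delta)\|^2\right\}.\tag{4}$$

We omit the superscript $\delta$ for exact data. The parameters $\alpha_k$ are positive and nonincreasing throughout. We write

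$$\sigma_k=\sum_{j<k}\alpha_j^{-1},\qquad m_k=\alpha_{k-1}\sigma_k\ge1,\qquad \kappa=\lim_{k\to\infty}\frac{m_k}{\log\sigma_k}\in[0,\infty],\tag{5}$$

the last whenever the limit exists. The iterate $x_k$ is the counterpart of $x(1/\sigma_k)$. In the stationary case $m_k=k$, while $m_k\le1/(1-q)$ for $\alpha_k=\alpha_0q^k$, $0<q<1$.

Buccini, Donatelli, and Reichel [1] analyzed (4) for matrices. They proved convergence, and the regularization property under the discrepancy principle, whenever $\sigma_k\to\infty$. Their error estimate contains the norm of a generalized inverse of $A$, so it is not uniform in the discretization. It is natural to ask whether their results can be improved to say that (4) is always at least as accurate as (3), as it is for $L=I$.

For $L=I$ the rates of both methods are well understood [2, 3, 4]; see [5] for recent extensions to rational Krylov methods. Statistical comparisons also show that early stopping matches or beats the one-step method [6, 7]. For general $L$, rates are known in the Bregman distance of the penalty [8], and in Hilbert scales under a condition that links $A$ to $L$ [9, 10]. Such conditions also cover the one-step method when $x^\dagger\notin\mathcal D(L)$ [11]. We know of no comparison of (3) and (4) in the norm of $X$ without a link condition. This is the norm in which [1] measures errors.

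Our only hypothesis on the solution is that the one-step method converges at a Hölder rate,

$$\|x^\dagger-x(\alpha)\|=O(\alpha^\mu)\quad\text{as }\alpha\searrow0,\qquad 0<\mu\le1.\tag{6}$$

Put

$$\beta=\min\{\mu,1/2\}\ \text{ if }x^\dagger\in\mathcal D(L),\qquad\beta=1/2\ \text{ otherwise},\tag{7}$$

and define the *loss*

$$\Lambda(\beta,\kappa)=\begin{cases}\dfrac{\pi^2\kappa}{4},&\pi^2\kappa\le\beta,\\[2mm]\dfrac\beta2-\dfrac{\beta^2}{4\pi^2\kappa},&\pi^2\kappa>\beta.\end{cases}\tag{8}$$

We prove that $\|x^\dagger-x_k\|=O(\sigma_k^{-\mu+\Lambda+\varepsilon})$ for every $\varepsilon>0$. For $\kappa>0$ we construct problems with $\|x^\dagger-x_k\|\ge\sigma_k^{-\mu+\Lambda-\varepsilon}$ for all large $k$. Table I lists some values of the loss.

| $\alpha_k$ | $\kappa$ | $\Lambda(1/2,\kappa)$ |
|---|---|---|
| constant, $(k+1)^{-c}$, or $\exp(-ck^t)$ with $0<t<1/2$ | $\infty$ | $1/4$ |
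| $\exp(-c\sqrt k)$ with $c<2\pi$ | $2/c^2$ | $1/4-c^2/(32\pi^2)$ |
| $\exp(-c\sqrt k)$ with $c\ge2\pi$ | $2/c^2$ | $\pi^2/(2c^2)$ |
| $\exp(-ck^t)$ with $t>1/2$, including geometric sequences | $0$ | $0$ |

Table I. Worst-case loss of order for $\beta=1/2$. Here $c>0$.

These are worst-case statements, and the operator $A$ in our examples is built for the purpose. They do not conflict with the good computed results of [1].

Several classical ideas enter the proofs. We represent $x_k$ by a contour integral over Tikhonov solutions. This is the functional calculus for sectorial operators [12], and a continuous form of the extrapolation of Tikhonov solutions [13]. Transferring rates between integral transforms by complex analysis is the theme of Tauberian remainder theory [14]. The root-exponential spectrum of our examples is suggested by rational approximation [15].

Section 2 estimates Tikhonov solutions with a complex parameter. Section 3 proves the upper bound, and Section 4 constructs the matching examples. Section 5 treats noisy data and convergence without a rate, and Section 6 concludes.

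## 2. TIKHONOV REGULARIZATION IN GENERAL FORM WITH A COMPLEX PARAMETER

Spaces are complexified when necessary, and $\log$ is the principal branch. Constants $C,c>0$ may depend on the problem and on fixed exponents and angles, but not on $k$, $z$, $\alpha$, or $\delta$.

Let $V=\mathcal D(L)$ with $\|x\|_V^2=\|Ax\|^2+\|Lx\|^2$. By (2), $V$ is a Hilbert space that is continuously and densely embedded in $X$. The singular value decomposition of $A:V\to Y$ gives the generalized singular value decomposition of $\{A,L\}$. This is an orthogonal basis $\{y_n\}$ of $V$ such that the $u_n=Ay_n$ are orthonormal. With $\gamma_n=\|Ly_n\|^{-2}\in(0,\infty]$,

$$\Big\|\sum_n c_ny_n\Big\|_V^2=\sum_n(1+1/\gamma_n)|c_n|^2 .$$

The iterates are

$$x_k^\delta=\sum_n\big(1-r_k(\gamma_n)\big)\langle b^\delta,u_n\rangle y_n,\qquad r_k(\gamma)=\prod_{j<k}\frac1{1+\gamma/\alpha_j},$$

and (3) is the case $k=1$. For $\gamma>0$,

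$$1-\sigma_k\gamma\le r_k(\gamma)\le\frac1{1+\sigma_k\gamma}.\tag{9}$$

If the $y_n$ are orthogonal in $X$, as they are for $L=I$, the second inequality gives $\|x^\dagger-x_k\|\le\|x^\dagger-x(1/\sigma_k)\|$. The first gives $(1-r_k(\gamma))^2(1+1/\gamma)\le1+\sigma_k$, and hence

$$\|x_k^\delta-x_k\|\le C\sqrt{1+\sigma_k}\,\delta .\tag{10}$$

Write $b_n=\langle b,u_n\rangle$. For $z\notin(-\infty,0]$ define

$$x(z)=\sum_n\frac{\gamma_n}{\gamma_n+z}\,b_ny_n,\qquad E(z)=x^\dagger-x(z)=:T_zx^\dagger .$$

We will often use

$$|\gamma+z|\ge(\gamma+|z|)\cos(\omega/2),\qquad\gamma\ge0,\quad|\arg z|\le\omega<\pi .\tag{11}$$

It shows that $E$ is analytic, that each $T_z$ is a bounded operator on $X$, and that $\|T_z\|\le C$ for $|z|\ge1$, $|\arg z|\le\omega$.

**Proposition 1**
Assume (6), let $\beta$ be given by (7), and let $0<\omega<\pi$. Then

$$\|E(z)\|\le C\min\{1,|z|\}^{\mu-\beta|\arg z|/\omega},\qquad|\arg z|\le\omega .$$

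*Proof*
Let $\rho=|z|\le1$. By (11), the coefficient of $y_n$ in $x(z)-x(\rho)$ has modulus at most

$$C\,\frac{\gamma_n}{\gamma_n+\rho}\cdot\frac{\rho\,|b_n|}{\gamma_n+\rho}.$$

The numbers $\rho b_n/(\gamma_n+\rho)$ are the coefficients of $AE(\rho)$ with respect to the $u_n$. Therefore

$$\|x(z)-x(\rho)\|_V\le C\rho^{-1/2}\|AE(\rho)\|\le C\rho^{\mu-1/2}.$$

If $x^\dagger\in V$, then (11) also gives $\|E(z)\|_V\le C\|x^\dagger\|_V$. In both cases $\|E(z)\|\le C\rho^{\mu-\beta}$.

On $0\le\arg z\le\omega$, $0<|z|\le1$, consider

$$H(z)=z^{-\mu}\exp\Big(-\frac{i\beta}{2\omega}\log^2z\Big)E(z).$$

The scalar factor has modulus $\rho^{-\mu+\beta\arg z/\omega}$. Thus $H$ is bounded on both radii and on the arc, and it is $O(\rho^{-\beta})$ in the interior. The Phragmén–Lindelöf principle, applied in the half-strip of the variable $\log z$, shows that $H$ is bounded. The lower half of the sector follows by conjugation. □

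## 3. UPPER BOUNDS FOR THE ITERATED METHOD

### 3.1. *The residual filter in the complex plane*

The limiting shape of $r_k$ is described by the dilogarithm

$$D(w)=-\int_0^1\frac{\log(1+tw)}t\,dt,\qquad w\notin(-\infty,-1],$$

which satisfies $wD'(w)=-\log(1+w)$.

Fix $\theta\in(\pi/2,\pi)$. Along the ray $w=\rho e^{i\theta}$ we have $\rho\,\partial_\rho\operatorname{Re}D=-\log|1+w|$. Hence $\operatorname{Re}D$ has a unique maximum on the ray, and this maximum is nondegenerate. It lies at $w=e^{i\varphi}-1$ with $\varphi=2\theta-\pi$. Along the curve of these points, $dD=-i\varphi\,d\log w$, so $d\operatorname{Re}D=\varphi\,d\varphi/2$. It follows that

$$\max_{\arg w=\theta}\operatorname{Re}D(w)=\varphi^2/4=(\theta-\pi/2)^2 .\tag{12}$$

The formula for the radial derivative also shows that $\operatorname{Re}D(w)\to-\infty$ as $|w|\to\infty$, uniformly in $|\arg w|\le\theta$.

With $t_j=\alpha_{k-1}/\alpha_j\in(0,1]$ we have the identity

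$$\frac1{m_k}\log r_k(\alpha_{k-1}w)=-\sum_{j<k}\frac{\sigma_{j+1}-\sigma_j}{\sigma_k}\cdot\frac{\log(1+t_jw)}{t_j}.\tag{13}$$

The weights in this sum add up to one, and each is at most $1/m_k$.

**Lemma 2**
If $0<\kappa<\infty$, then (13) converges to $D(w)$ locally uniformly in $\mathbb C\setminus(-\infty,-1]$.

*Proof*
The function $t^{-1}\log(1+tw)$ is jointly continuous for $t\in[0,1]$ and $w$ in this domain. Moreover,

$$t_j=\frac{\sigma_{j+1}}{\sigma_k}\cdot\frac{m_k}{m_{j+1}} .$$

Fix $\varepsilon>0$. The terms with $\sigma_{j+1}<\varepsilon\sigma_k$ have total weight less than $\varepsilon$. For the other terms $\log\sigma_{j+1}/\log\sigma_k\to1$, and so $m_k/m_{j+1}\to1$, uniformly in $j$. Up to $O(\varepsilon)+o(1)$, (13) is therefore a Riemann sum for $D(w)$ with nodes $\sigma_{j+1}/\sigma_k$. Its mesh size is at most $1/m_k$, which tends to zero. □

**Lemma 3**
Let $0<\theta<\pi$, $\arg\gamma=\pm\theta$, and $\sigma_k\ge1$. Then $|r_k(\gamma)|\le M_k/(1+\sigma_k|\gamma|)$, where one may take

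(a) $M_k=1/\cos\theta$ if $\theta<\pi/2$;

(b) $M_k=C\exp(C\max_{n\le k}m_n)$ if $\theta>\pi/2$;

(c) $M_k=C\sigma_k^{\kappa(\theta-\pi/2)^2+\varepsilon}$, for any $\varepsilon>0$, if $\theta>\pi/2$ and $\kappa<\infty$.

*Proof*
Part (a) follows from $|1+\gamma/\alpha_j|\ge1+|\gamma|\cos\theta/\alpha_j$.

Let $\theta>\pi/2$. By (11), the last factor of $r_k$ has modulus at most $Cm_k/(1+\sigma_k|\gamma|)$. Factors with $\alpha_j\le|\gamma|/2$ have modulus at most one. Since the parameters are nonincreasing, $|r_{k-1}(\gamma)|\le|r_n(\gamma)|$ for some $n<k$ such that either $n=0$ or $|\gamma|<2\alpha_{n-1}$. Here $r_0=1$.

For $n\ge1$, (13) gives $\log|r_n(\gamma)|\le Cm_n$. This proves (b), and also (c) for $\kappa=0$. If $0<\kappa<\infty$, then Lemma 2 and (12) give, for any $\varepsilon'>0$,

$$\log|r_n(\gamma)|\le m_n\big((\theta-\pi/2)^2+\varepsilon'\big)+C,\qquad m_n\le(\kappa+\varepsilon')\log\sigma_k+C .$$

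This proves (c). □

### 3.2. *The error bound*

For $0<\theta<\pi$, let $\Gamma_k$ be the boundary of the region $|z|>1/(2\sigma_k)$, $|\arg z|<\pi-\theta$, oriented clockwise. The region contains all the poles $\alpha_j$ of $r_k(-z)$. Taking residues at $0$ and $-\gamma$ outside the region gives

$$\frac1{2\pi i}\int_{\Gamma_k}r_k(-z)\frac{dz}z=1,\qquad\frac1{2\pi i}\int_{\Gamma_k}r_k(-z)\frac\gamma{\gamma+z}\frac{dz}z=1-r_k(\gamma).$$

Hence, for $k\ge1$,

$$x^\dagger-x_k=\frac1{2\pi i}\int_{\Gamma_k}r_k(-z)E(z)\frac{dz}z .\tag{14}$$

On the circular part of $\Gamma_k$ we have $|r_k(-z)|\le(1-\sigma_k|z|)^{-1}=2$.

**Theorem 4** (Upper bound)
Assume (6), and let $\beta$ be given by (7). If the limit $\kappa$ exists, then for every $\varepsilon>0$,

$$\|x^\dagger-x_k\|=O\big(\sigma_k^{-\mu+\Lambda(\beta,\kappa)+\varepsilon}\big).$$

With $\beta/2$ in place of $\Lambda(\beta,\kappa)$, the bound holds for every parameter sequence.

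*Proof*
Choose $\omega\in(\pi-\theta,\pi)$ and put $\nu=\mu-\beta(\pi-\theta)/\omega<1$. For $\sigma_k\ge1$, Proposition 1, Lemma 3, and (14) yield

$$\|x^\dagger-x_k\|\le C\sigma_k^{-\nu}+CM_k\int_{1/(2\sigma_k)}^\infty\frac{\min\{1,\rho\}^\nu}{\sigma_k\rho^2}\,d\rho\le C(1+M_k)\sigma_k^{-\nu}.$$

Taking $\omega$ close to $\pi$ and $\theta$ slightly below $\pi/2$ proves the last claim, and with it the case $\kappa=\infty$.

For $\kappa<\infty$ take $\theta=\pi/2+u$ with $0<u<\pi/2$, and use Lemma 3(c). Up to an arbitrarily small term, the exponent of $\sigma_k$ is

$$-\mu+\beta/2-\beta u/\pi+\kappa u^2 .$$

Its infimum over $u$ is $-\mu+\Lambda(\beta,\kappa)$. □

## 4. EXAMPLES THAT ATTAIN THE BOUND

The penalty operator is prescribed in this section. We only require that $X$ have an orthonormal basis $\{\psi_j\}_{j\ge1}$ such that

$$L^*L\psi_j=l_j^2\psi_j,\qquad l_j\asymp j^a\ \text{ for }j\ge j_0,\tag{15}$$

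with some $a>0$. This holds for derivatives of any order on $L^2(0,1)$ and for the periodic Laplacian. These include the continuous versions of the difference matrices used for the one-dimensional problems in [1].

### 4.1. *Construction*

Fix $0<\mu\le1$, $0<\beta\le1/2$, and $0<\eta<1/4$. Put

$$p=\mu-\beta+\eta>-\tfrac12,\qquad\gamma_n=\exp\big(-\pi\sqrt{n/\beta}\big),\qquad v^\dagger=(\gamma_n^p)_{n\ge1}.$$

For real sequences $v$ with $\|v\|_W^2:=\sum n^2\gamma_nv_n^2<\infty$, define

$$F_z(v)=\sum_{n\ge1}(-i)^n\frac{\gamma_n}{\gamma_n+z}\,v_n,\qquad\operatorname{Re}z>0 .$$

For $0\le t\le1$ we have $|\gamma_n/(\gamma_n+z)|\le(\gamma_n/|z|)^t$. The choice $t=1/2$ shows that $F_z(v)$ is analytic in $z$ and that $|F_z(v)|\le2|z|^{-1/2}\|v\|_W$.

Let $\Gamma$ be the boundary of the sector $|z|<2$, $|\arg z|<\eta$, and set

$$\|v\|_0^2=\|v\|_W^2+\int_\Gamma|F_z(v)|^2\,|z|^{2\eta-1}\,|dz| .$$

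By Fatou's lemma, the sequences with $\|v\|_0<\infty$ form a Hilbert space. It contains $\ell^2$ by part (b) of the next lemma. Let $X_0$ be the closure of $\ell^2$ in this space.

**Lemma 5**
(a) For $0<\alpha\le1$ we have $|F_\alpha(v)|\le C\alpha^{-\eta}\|v\|_0$.

(b) The embedding $\ell^2\to X_0$ is compact, and its singular values $\lambda_j>0$ decay faster than any power of $j$.

*Proof*
For $z\in\Gamma$ and $0<\alpha\le1$ we have $|z-\alpha|\ge c(\alpha+|z|)$. Cauchy's formula on $\Gamma$ and the Cauchy–Schwarz inequality give

$$|F_\alpha(v)|^2\le C\|v\|_0^2\int_\Gamma\frac{|z|^{1-2\eta}}{(\alpha+|z|)^2}\,|dz|\le C\alpha^{-2\eta}\|v\|_0^2 .$$

For (b), let $v\in\ell^2$ satisfy $v_n=0$ for $n<j$. The choice $t=\eta/2$ gives

$$\|v\|_0^2\le C\|v\|_{\ell^2}^2\sum_{n\ge j}n^2\gamma_n^\eta .$$

The claim follows from the min-max principle. □

We now carry this norm over to $X$. Let $\{\chi_j\}$ be an orthonormal basis of $\ell^2$ such that $\{\chi_j/\lambda_j\}$ is an orthonormal basis of $X_0$. The even integers

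$$\tau(j)=2\big(j_0+j+\lceil\lambda_j^{-1/a}\rceil\big)$$

increase strictly, and $l_{\tau(j)}\asymp1/\lambda_j$ by (15) and Lemma 5(b). Therefore

$$U\chi_j=\psi_{\tau(j)}/l_{\tau(j)}$$

defines an isomorphism of $X_0$ onto the closed span $X'$ of the $\psi_{\tau(j)}$. It maps $\ell^2$ onto $X'\cap\mathcal D(L)$, and $\|LUv\|=\|v\|_{\ell^2}$.

Define $A:X\to X$ by

$$AUv=\sum_n\sqrt{\gamma_n}\,v_n\psi_{\tau(n)}\quad(v\in X_0),\qquad A\psi_j=2^{-j}\psi_j\quad(\psi_j\perp X').$$

This operator is injective. It is compact because of the factor $n^2$ in $\|\cdot\|_W$. Condition (2) holds because $A$ is injective and $L^*L$ has compact resolvent.

The problem decouples along $X'$ and its orthogonal complement. On $X'$, the vectors $y_n$ of Section 2 are the images under $U$ of the scaled unit sequences, and the associated numbers are the $\gamma_n$. Thus, for the solution $Uv$,

$$Uv-x_k=U\big(r_k(\gamma_n)v_n\big)_{n\ge1}.\tag{16}$$

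We also write $T_\alpha v=(\alpha v_n/(\alpha+\gamma_n))_{n\ge1}$. Our solution will be $x^\dagger=Uv^\dagger$.

The sums $F_z$ can be turned into contour integrals. Put

$$N(\gamma)=\frac\beta{\pi^2}\log^2\gamma,\qquad K(w)=\frac{e^{-i\pi w/2}}{1-e^{-2\pi iw}} .$$

Then $N(\gamma_n)=n$. For $\gamma=\rho e^{i\theta}$ with $\rho<1$ and $|\theta|<\pi$,

$$\operatorname{Re}N(\gamma)=N(\rho)-\beta\theta^2/\pi^2,\qquad\operatorname{Im}N(\gamma)=2\beta\theta\log\rho/\pi^2 .$$

The poles of $K(N(\gamma))N'(\gamma)$ in the slit unit disk are therefore the $\gamma_n$, with residues $(-i)^n/(2\pi i)$. On any set where $N(\gamma)$ stays away from the integers,

$$|K(N(\gamma))|\le C\rho^{\beta\vartheta(\gamma)/\pi},\qquad\vartheta(\gamma)=\max\{\theta,-3\theta\}.\tag{17}$$

This applies wherever $|\operatorname{Im}N|$ is bounded below. It also applies on arcs $|\theta|\le\theta_0<\pi$ whose radius is *admissible*, meaning that $N(\rho)\in\mathbb Z+1/2$.

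Let $\Omega$ be a domain in the slit disk that coincides near the origin with a sector $|\theta|<\theta_0<\pi$. Assume that its boundary is piecewise smooth and avoids the $\gamma_n$ and the unit circle. Let $G$ be analytic on $\overline\Omega\setminus\{0\}$, with $G(\gamma)=O(|\gamma|^{1/2})$. Cutting off the vertex by small admissible arcs, we obtain from the residue theorem that

$$\sum_{\gamma_n\in\Omega}(-i)^nG(\gamma_n)=\int_{\partial\Omega}G(\gamma)K(N(\gamma))N'(\gamma)\,d\gamma .\tag{18}$$

### 4.2. *The one-step method*

**Proposition 6**
We have $\sup_{\alpha>0}\|T_\alpha\|<\infty$, and $T_\alpha x\to0$ as $\alpha\searrow0$ for every $x\in X$. Moreover, $v^\dagger\in X_0$, and $x^\dagger=Uv^\dagger$ satisfies (6). If $\beta\le\mu$, then $x^\dagger\in\mathcal D(L)$.

*Proof*
It suffices to consider $\alpha\le1$. On the complement of $X'$, $T_\alpha$ is a diagonal contraction. On $X_0$ we have $\|T_\alpha v\|_W\le\|v\|_W$ and

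$$F_z(T_\alpha v)=\frac\alpha{\alpha-z}\big(F_z(v)-F_\alpha(v)\big).$$

Since $|\alpha-z|\ge c(\alpha+|z|)$ on $\Gamma$, Lemma 5(a) gives

$$\|T_\alpha v\|_0^2\le C\|v\|_0^2\Big(1+\alpha^{-2\eta}\int_\Gamma\frac{\alpha^2|z|^{2\eta-1}}{(\alpha+|z|)^2}\,|dz|\Big)\le C\|v\|_0^2 .$$

Convergence holds on $V$ by dominated convergence, and hence on $X$ by density.

Next, $\alpha/(\alpha+\gamma)\le(\alpha/\gamma)^\mu$ gives

$$\|T_\alpha v^\dagger\|_W^2\le\alpha^{2\mu}\sum_n n^2\gamma_n^{1-2\beta+2\eta}\le C\alpha^{2\mu}.$$

To estimate $F_z(T_\alpha v^\dagger)$ for $z\in\Gamma$, apply (18) with

$$G(\gamma)=\gamma^p\,\frac\gamma{\gamma+z}\,\frac\alpha{\alpha+\gamma}$$

on the sector $|\arg\gamma|<\pi-2\eta$, $|\gamma|<\rho_1$, where $N(\rho_1)=1/2$. This sector contains every $\gamma_n$. By (11), $|G(\gamma)|\le C\alpha^\mu|\gamma|^{p-\mu}$ on its closure, uniformly in $z\in\Gamma$. We have

$$p-\mu+\beta(\pi-2\eta)/\pi=\eta(1-2\beta/\pi)>0 .$$

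By (17), the integrals over both radii therefore converge, and $|F_z(T_\alpha v^\dagger)|\le C\alpha^\mu$.

Thus $\|T_\alpha v^\dagger\|_0\le C\alpha^\mu$. Since $v^\dagger-T_\alpha v^\dagger\in\ell^2$, this proves both $v^\dagger\in X_0$ and (6). Finally, $\beta\le\mu$ implies $p>0$, and then $v^\dagger\in\ell^2$. □

### 4.3. *The iteration*

**Proposition 7**
Let $\beta/\pi^2<\kappa\le\infty$. Then

$$\|x^\dagger-x_k\|\ge\sigma_k^{-\mu+\Lambda(\beta,\kappa)-2\eta+o(1)} .$$

For $\kappa=\infty$, the same holds along any sequence of finite parameter lists for which $\sigma\to\infty$ and $m/\log\sigma\to\infty$.

*Proof*
Define $s>0$, $h=e^{-s}$, and $\xi=\beta s/\pi$ by the equation $\sigma_kh=\xi$. Then $s\sim\log\sigma_k$ and

$$h/\alpha_{k-1}=\xi/m_k\to\varphi:=\beta/(\pi\kappa)\in[0,\pi).$$

Put $f_*=-\pi/2-\varphi/4$. We will show that

$$S_k:=\sum_n(-i)^n\frac{\gamma_n^{p+1}}{\gamma_n+h}\,r_k(\gamma_n)\quad\text{satisfies}\quad|S_k|=h^pe^{\xi(f_*+o(1))}.\tag{19}$$

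This suffices. Indeed, (16) and Lemma 5(a) give $\|x^\dagger-x_k\|\ge ch^\eta|S_k|$, while $e^{\xi f_*}=h^{\beta-\Lambda(\beta,\kappa)}$ and $h=\sigma_k^{-1+o(1)}$.

*The limiting phase.* We have $\xi^{-1}\log r_k(h\zeta)\to g(\zeta)$ locally uniformly, where

$$g(\zeta)=\varphi^{-1}D(\varphi\zeta)\quad(\varphi>0),\qquad g(\zeta)=-\zeta\quad(\varphi=0).$$

For $\varphi>0$ this is Lemma 2, and it holds off $(-\infty,-1/\varphi]$. For $\varphi=0$ it follows from $|\log(1+w)-w|\le|w|^2$, $|w|\le1/2$, which bounds the error by $|\zeta|^2\xi/m_k$. The latter argument involves only the current list of parameters.

The function $f(\zeta)=g(\zeta)+i\log\zeta$ has a critical point at $\zeta_0=(e^{i\varphi}-1)/\varphi$, or at $\zeta_0=i$ if $\varphi=0$. By (12), $\operatorname{Re}f(\zeta_0)=f_*$.

*The path.* We choose a path $\mathcal P$ in the upper half-plane from $0$ to a real point $R\ge2$. Along it, $\operatorname{Re}f=\operatorname{Re}g-\arg\zeta$ will have a nondegenerate maximum at $\zeta_0$. It will be smaller than $f_*$ at all other points, including the endpoints.

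If $\varphi>0$, follow the ray through $\zeta_0$ to $|\zeta|=R$, and then the circle down to $R$. The ray has the required property by the discussion of (12). Take $R$ so large that $\operatorname{Re}g<-\pi<f_*$ on the arc.

If $\varphi=0$, take $R=2$. Go straight from $0$ to $(-1+i)/2$. On this segment $\operatorname{Re}f\le1/2-3\pi/4<f_*$. Continue on the line $\zeta=i+(1+i)t$, $t\ge-1/2$, along which

$$\frac d{dt}\operatorname{Re}f=-\frac{2t(1+t)}{1+2t+2t^2}.$$

On reaching $|\zeta|=2$, follow the circle down to $2$. On this arc $\operatorname{Re}f=-2\cos\theta-\theta$ is convex in $\theta=\arg\zeta\in[0,\pi/2]$, and it is smaller than $f_*$ at both ends.

The admissible radii near $hR$ have relative spacing $O(1/s)$. We may therefore replace $R$ by $R_k\to R$ so that $hR_k$ is admissible. Let $\mathcal P_k$ be the resulting path together with its mirror image in the real axis.

*The terms outside the contour.* There are $O(s^2)$ indices $n$ with $\gamma_n>hR_k$. For real $\gamma\ge h$,

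$$-\frac{\gamma r_k'(\gamma)}{r_k(\gamma)}=\sum_{j<k}\frac\gamma{\alpha_j+\gamma}\ge\frac\xi{1+\xi/m_k}\to\infty .$$

Thus $\gamma^pr_k(\gamma)$ decreases on $[h,\infty)$ for large $k$. These terms contribute at most $h^pe^{\xi(g(R)+o(1))}$ to $S_k$, and $g(R)<f_*$.

*The contour integral.* By (18), the remaining terms sum to

$$\frac{2\beta}{\pi^2}\,h^p\int_{\mathcal P_k}\frac{\zeta^p(\log\zeta-s)}{\zeta+1}\,r_k(h\zeta)\,K(N(h\zeta))\,d\zeta ,$$

with $\mathcal P_k$ positively oriented. Off the arc we have $|\arg\zeta|\ge\pi/4$, so (17) applies on all of $\mathcal P_k$. Since $h^{\beta/\pi}=e^{-\xi}$, the integrand is bounded by

$$Cs\,|\zeta|^p(1+|\log\zeta|)\exp\big(\xi(\operatorname{Re}g(\zeta)-\vartheta(\zeta)+o(1))\big).$$

The factor $|\zeta|^p(1+|\log\zeta|)$ is integrable. On the upper half of the contour, $\operatorname{Re}g-\vartheta=\operatorname{Re}f$. At a mirror point it is smaller by $2|\arg\zeta|$.

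Fix a short segment $J=\{\zeta_0+dt:|t|\le t_0\}$ of the path, where $|d|=1$. The part of the integral outside $J$ is then $O(e^{\xi(f_*-c)})$ for some $c>0$.

On a disk containing $J$ we have $\operatorname{Im}N(h\zeta)\to-\infty$, and

$$K(N(h\zeta))=e^{-i\beta s^2/(2\pi)}\exp\Big(i\xi\log\zeta-\frac{i\beta}{2\pi}\log^2\zeta\Big)(1+o(1)).$$

There the integrand equals a constant of modulus $s$ times $e^{\xi f_k(\zeta)}$, where the $f_k$ are analytic and converge uniformly to $f$. By Hurwitz's theorem, $f_k'$ has a zero $\zeta_k\to\zeta_0$.

Translate $J$ by $\zeta_k-\zeta_0$. The two connecting segments contribute $O(e^{\xi(f_*-c)})$. If $t_0$ was chosen small enough, then

$$\operatorname{Re}\big(f_k(\zeta_k+dt)-f_k(\zeta_k)\big)\le-ct^2,\qquad|t|\le t_0,$$

because $\operatorname{Re}(d^2f''(\zeta_0))<0$. Rescaling $t$ by $\sqrt\xi$ and using dominated convergence, we find

$$\sqrt\xi\,e^{-\xi f_k(\zeta_k)}\int_{-t_0}^{t_0}e^{\xi f_k(\zeta_k+dt)}\,dt\to\Big(\frac{2\pi}{-d^2f''(\zeta_0)}\Big)^{1/2}\ne0 .$$

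Since $\operatorname{Re}f_k(\zeta_k)\to f_*$, this proves (19). □

**Theorem 8** (Lower bound)
Let $L$ satisfy (15), and let $0<\mu\le1$, $0<\beta\le1/2$, $0<\kappa\le\infty$, and $\varepsilon>0$. There are a compact injective operator $A$ satisfying (2) and a solution $x^\dagger$ with the following properties.

(a) Tikhonov regularization converges for every solution in $X$, and $\sup_{\alpha>0}\|T_\alpha\|<\infty$.

(b) The rate (6) holds, and $x^\dagger\in\mathcal D(L)$ if $\beta\le\mu$.

(c) For every parameter sequence whose limit (5) equals $\kappa$, and for all large $k$,

$$\|x^\dagger-x_k\|\ge\sigma_k^{-\mu+\Lambda(\beta,\kappa)-\varepsilon}.$$

*Proof*
If $\beta<\pi^2\kappa$, apply Propositions 6 and 7 with $\eta<\min\{1,\varepsilon\}/4$. Otherwise, first replace $\beta$ by a number $\beta'<\pi^2\kappa$ such that $\Lambda(\beta',\kappa)\ge\Lambda(\beta,\kappa)-\varepsilon/2$. This is possible because $\Lambda$ is continuous and does not depend on $\beta$ for $\beta\ge\pi^2\kappa$. □

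The choices $\beta=\min\{\mu,1/2\}$ and $\beta=1/2$ show that Theorem 4 is sharp in both cases of (7).

**Remark 9**
The effect is present for matrices. Take $\beta=1/2$, $\kappa=\infty$, and $\mu$ small, and restrict the example to the span of the first $d$ vectors $y_n$ in $X'$. These spaces are invariant under all $T_\alpha$, and their union is dense in $X'$. Hence, for every $\varepsilon>0$ there is an $M$ such that, for every large $k$, some pair of square matrices satisfies

$$\sup_{\alpha>0}\|T_\alpha\|\le M,\qquad\|T_1^k\|\ge k^{1/4-\varepsilon}.$$

Here $T_\alpha=I-(A^tA+\alpha L^tL)^{-1}A^tA$, and the norm is the spectral norm. The constant in (2) and the bound on $\|A\|$ do not depend on $k$.

## 5. CONSEQUENCES FOR REGULARIZATION

### 5.1. *Noisy data*

Under (6), the estimate (10) shows that the one-step method with $\alpha=\delta^{2/(2\mu+1)}$ has error $O(\delta^{2\mu/(2\mu+1)})$. The lower bound of Theorem 8 holds for all large $k$, so a stopping rule cannot recover this rate.

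**Corollary 10**
Let $0<\kappa\le\infty$, and put $\nu=\mu-\Lambda(\beta,\kappa)$.

(a) Let $\nu>0$ and $\varepsilon>0$. Under (6) and (7), an a priori stopping rule gives the error $O(\delta^{2\nu/(2\nu+1)-\varepsilon})$. Conversely, there is a problem as in Theorem 8 such that, for every small $\delta$, some data with $\|b^\delta-b\|=\delta$ satisfy

$$\inf_k\|x_k^\delta-x^\dagger\|\ge\delta^{2\nu/(2\nu+1)+\varepsilon}.$$

(b) If $\nu<0$, there is a problem as in Theorem 8 for which $\|x_k\|\to\infty$ and no stopping rule makes (4) a regularization method.

*Proof*
Since $m_k\to\infty$, we have $\sigma_k/\sigma_{k-1}=m_k/(m_k-1)\to1$. We can therefore stop at an index with $\sigma_k\asymp\delta^{-2/(2\nu+1)}$. Theorem 4 and (10) then give the upper bound in (a).

In the example of Section 4, let $j$ be odd and $b^\delta=b+\delta\psi_j$. Then $x_k-x^\dagger\in X'$, whereas

$$x_k^\delta-x_k=2^j\delta\big(1-r_k(4^{-j}l_j^{-2})\big)\psi_j\perp X' .$$

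The total error is at least as large as each of these two components. Also, $x_k\ne x^\dagger$ for every $k$, by (16). Part (b) now follows from Theorem 8(c) with a sufficiently small $\varepsilon$.

For (a), Theorem 8 gives $\|x^\dagger-x_k\|\ge c(1+\sigma_k)^{-\nu'}$ for all $k$, where $\nu'>\nu$ is as close to $\nu$ as we wish. Choose an odd $j$ with $2^j\asymp\delta^{-1/(2\nu'+1)}$. If $\sigma_k\ge4^jl_j^2$, then (9) shows that the noise component has norm at least $2^{j-1}\delta$. Otherwise, the other component has norm at least $c(2^jl_j)^{-2\nu'}$. Both quantities are at least $c\,\delta^{2\nu'/(2\nu'+1)}|\log\delta|^{-2a\nu'}$. □

For example, consider the stationary iteration and solutions in $\mathcal D(L)$. Up to $\varepsilon$ in the exponent, the rate $\delta^{1/2}$ can drop to $\delta^{1/3}$, and the rate $\delta^{2/3}$ can drop to $\delta^{3/5}$. Part (b) applies to the stationary iteration when $\mu<1/4$ and $x^\dagger\notin\mathcal D(L)$.

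### 5.2. *Convergence for every solution*

For matrices, $\sigma_k\to\infty$ suffices for convergence [1]. Our last result gives the condition that replaces it in Hilbert space. It resembles Laurent's criterion for Richardson extrapolation [16], and it does not require the limit $\kappa$ to exist.

**Theorem 11** (Convergence)
For a positive nonincreasing sequence $\{\alpha_k\}$, the following are equivalent.

(i) The sequence $m_k=\alpha_{k-1}\sum_{j<k}\alpha_j^{-1}$ is bounded.

(ii) For every pair $\{A,L\}$ as in Section 1 such that $x(\alpha)\to x^\dagger$ for all $x^\dagger\in X$, we also have $x_k\to x^\dagger$ for all $x^\dagger\in X$.

*Proof*
Assume (i), and let $T_\alpha\to0$ strongly. By the uniform boundedness principle, $\|T_\alpha\|\le M$ for all $\alpha>0$, with some $M\ge1$. For $\rho=|z|$ we have the resolvent identity

$$T_z=\frac z\rho\,T_\rho-\frac{z-\rho}\rho\,T_\rho T_z ,$$

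which is checked on the $y_n$. It gives $\|T_z\|\le2M$ for $|\arg z|\le1/(2M)$. Now (14) with $\theta=\pi-1/(2M)$, together with Lemma 3(b), yields $\|x^\dagger-x_k\|\le C\|x^\dagger\|$ for all large $k$, with $C$ independent of $x^\dagger$. Convergence holds on $V$ by (9), and hence on $X$.

Conversely, suppose that $m_{k_j}\to\infty$ along a subsequence. Take the example $\{A,L\}$ of Section 4 with $L=\operatorname{diag}(1,2,\dots)$, $\beta=1/2$, $\mu=1/16$, and $\eta=1/64$. Put

$$c_j^2=\sqrt{m_{k_j}}\,/\sigma_{k_j}=\alpha_{k_j-1}/\sqrt{m_{k_j}}\to0 .$$

The direct sum of the pairs $\{c_jA,L\}$ has a compact injective forward operator. It satisfies (2) because $\|Lx\|\ge\|x\|$. Its Tikhonov error operator is $\bigoplus_jT_{\alpha/c_j^2}$, which is uniformly bounded and tends strongly to zero.

On the $j$th summand, $k_j$ iterations act like the iteration for $\{A,L\}$ with parameters $\alpha_n/c_j^2$, $n<k_j$. This list has $\sigma=\sqrt{m_{k_j}}$ and $m=m_{k_j}$. By Proposition 7, the norm of the error operator after $k_j$ steps tends to infinity. The uniform boundedness principle gives a solution for which the iterates are unbounded. □

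## 6. CONCLUSIONS

The results of [1] cannot be strengthened to a general guarantee that iteration is as accurate as one Tikhonov step with the same penalty. Without a condition linking $A$ and $L$, the worst-case loss of order is $\Lambda(\beta,\kappa)$, up to an arbitrarily small change of the exponent. The stationary iteration suffers the largest possible loss. Geometric parameters, which are usually chosen for speed, preserve both the order and convergence for every solution.

For sequences without a limit $\kappa$, Theorem 4 bounds the loss by $\beta/2$, but we have not determined its exact value. We also do not know whether a positive loss occurs for the standard test operators.
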